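# Leveraging Equivariances Without a Local Maximum Condition: Control Barrier Functions from Smooth Sweeps and for Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariances allow a Control Barrier Function (CBF) for a non-symmetric constraint to be assembled by sweeping values from one slice of the state space along the constraint. Wiltz and Dimarogonas justify this construction under a local maximum condition on a given CBF. For smooth, compact families of equivariances transversal to the slice, we replace that condition by an inequality on the slice, which is also necessary if the swept slices do not overlap. For compact constraints, we give a finite procedure on the slice that needs no given CBF and always returns a Lipschitz CBF. At decay rate $\lambda$ and sufficiently fine resolution, the result dominates, on the swept region, every CBF of that rate that is $L$-Lipschitz along the slices and meets the swept constraint with a margin above $LS/\lambda$. Here $S$ measures the variation of the dynamics between slices, and the threshold is sharp. Finally, for isometry-equivariant vehicles that move along their heading, every translation-invariant half-space CBF can be enlarged so that it applies to all convex obstacles with a positive clearance, in any dimension. The same holds for the kinematic bicycle under one extra condition on the CBF, but it fails for the triple integrator.

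## I. Introduction

A Control Barrier Function (CBF) expresses a state constraint as a pointwise condition on the input [2]. Computing one under input constraints is expensive, and the cost usually recurs for each new constraint. Equivariances, which are transformations that map trajectories to trajectories, make it possible to reuse the computation.

Wiltz and Dimarogonas [1] develop this idea in two stages. For symmetric constraints, their reachability-based CBF $H_T$ is determined by its values on a slice of the state space [1, Thm. 3]. For non-symmetric constraints, they move the slice along the constraint boundary and carry the values of a known CBF with it [1, Thm. 9]. The latter theorem requires the known CBF to be locally maximal with respect to the scalar parameter of the motion, which the authors note can be difficult to arrange. Lipschitz continuity of the result requires further conditions, and its conservatism is not bounded.

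Several works treat discarded coordinates as an adversary. Mitchell and Tomlin [3] do so for projected reachable sets, and Liniger and Van Gool [4] for the curvature of a road. Closest to Section III, Bhave and Khound [5, Thm. 5] show that a min-max inequality in relative coordinates suffices to lift a differentiable barrier. They train such barriers and check the inequality statistically. The inequality used below is of this type, and its sufficiency for differentiable functions is not new. Our subject is how to solve it with a guarantee, and how much is lost against CBFs designed on the full state space. For convex obstacles, particular half-space barriers, such as the braking-distance barrier of the double integrator, are commonly evaluated at the nearest boundary point; see [6] and its references.

We make three contributions.

1. For smooth, transversal sweeps over a compact parameter manifold of any dimension, we replace the local maximum condition by a reduced inequality, which is exact when the slices do not overlap (Theorem 1). The local maximum condition itself cannot hold in the bicycle example for which it is used in [1] (Proposition 2).
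2. Our main result, Theorem 4, concerns such sweeps and compact constraints. A finite procedure on the slice always yields a Lipschitz CBF. Up to an explicit margin, it dominates all CBFs with the same rate and a given Lipschitz bound, however they were designed. The margin is sharp (Proposition 5), and it can be made arbitrarily small in the symmetric case.
3. For a class of vehicles, one explicit enlargement of a translation-invariant half-space CBF serves all convex obstacles with a positive clearance, including polytopes (Theorem 6). Third-order dynamics need not admit such an enlargement (Proposition 7).

The first two contributions ask for more smoothness of the sweep than [1, Thm. 9]. The third asks for no smoothness of the obstacle.

Section II fixes the setting. Sections III–V present the three contributions in order, and Section VI concludes.

*Notation:* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $e_1$ is the first unit vector. The angle between two vectors is $\angle(\cdot,\cdot)\in[0,\pi]$, taken as $0$ if one of them vanishes. A *rate* is a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. An *$\eta$-net* of a set is a finite subset within distance $\eta$ of each of its points.

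## II. Background

Consider the dynamics and constraint
$$\dot x=f(x,u),\quad u\in\mathcal U,\qquad x\in\mathcal H:=\{x\mid h(x)\ge0\}.\tag{1}$$
The state has $n$ coordinates, some of which may be angles. The set $\mathcal U$ is compact, and $f$ is continuous and locally Lipschitz in $x$, uniformly in $u$.

### A. Nonsmooth Control Barrier Functions

The Dini derivative of a locally Lipschitz function $b$ is
$$db(x;v):=\liminf_{t\downarrow0}\frac{b(x+tv)-b(x)}{t}.$$
It is unchanged if $x+tv$ is replaced by any curve $x+tv+o(t)$, so it is also defined on manifolds. If $b$ is $L$-Lipschitz near $x$, then $db(x;\cdot)$ is $L$-Lipschitz.

**Definition 1.** A locally Lipschitz function $b$ is a *CBF on $\mathcal D$ with rate $\alpha$* if
$$\max_{u\in\mathcal U}db(x;f(x,u))\ge-\alpha(b(x))\qquad\forall x\in\mathcal D.\tag{2}$$
It is a *CBF with floor $-c$*, where $c>0$, if $b\ge-c$ everywhere and (2) holds on $\{b>-c\}$. Its *safe set* is $\{b\ge0\}$.

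Inequality (2) is that of [1, Def. 1]. A floor is obtained by passing to $\max\{b,-c\}$ whenever $\{b>-c\}\subseteq\mathcal D$. The definition in [1] also asks for a compact safe set. This holds in Section IV, whereas the free spaces in Section V are unbounded, as in the examples of [1].

We use one result on trajectories, and only in Proposition 7. Suppose that the sets $f(x,\mathcal U)$ are convex and $f$ has linear growth. If a locally Lipschitz $\varphi$ satisfies $\min_u d\varphi(x;f(x,u))\le0$ everywhere, then each state admits a trajectory on $[0,\infty)$ along which $\varphi$ never exceeds its initial value [7, Sec. 4.6]. Taking $\varphi=\max\{-b,0\}$ shows that, for such systems, the safe set of a CBF with a floor is control invariant.

### B. Equivariance-Based Synthesis

A diffeomorphism $D$ with Jacobian $J_D$ is an *equivariance* if
$$J_D(x)f(x,\mathcal U)=f(D(x),\mathcal U)\qquad\forall x.\tag{3}$$
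This holds in the setting of [1] when the accompanying input transformation is a bijection of $\mathcal U$.

A *sweep* is a family of equivariances $D(\cdot;\sigma)$, $\sigma\in\mathcal P$, together with a set of states $\mathcal M$, the *slice*. Write
$$\Phi(\sigma,m):=D^{-1}(m;\sigma),\qquad\widehat{\mathcal M}:=\Phi(\mathcal P\times\mathcal M).$$
A *table* is a locally Lipschitz function $\beta$ on $\mathcal M$. Its *transport* is
$$B(x):=\max\{\beta(m)\mid\Phi(\sigma,m)=x\},\qquad x\in\widehat{\mathcal M}.\tag{4}$$

Theorem 9 of [1] takes $\mathcal P\subseteq\mathbb R$ and $\beta=b|_{\mathcal M}$, where $b$ is a CBF known on a neighborhood of $\mathcal M$. It concludes that $B$ is a CBF if $B$ is locally Lipschitz, two covering conditions hold, and
$$b(D(x;\sigma))\ge b(D(x;\sigma'))\qquad\forall x\in\Phi(\sigma,\mathcal M)\tag{5}$$
for all $\sigma$ and all $\sigma'$ within some radius of $\sigma$. We call (5) the *local maximum condition*.

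## III. Leveraging Equivariances Through Reduced Dynamics

### A. An Exact Condition on the Slice

**Assumption 1 (Regular sweep).** In coordinates $x=(m,y)$ of dimensions $\ell=n-k\ge1$ and $k$, the slice $\mathcal M$ is an open subset of $\{y=0\}$. The set $\mathcal P$ is a compact $k$-dimensional manifold without boundary, $D$ is $C^2$ in $(x,\sigma)$, and $\Phi$ is a local diffeomorphism.

We identify $m$ with $(m,0)$. Let $\xi_\sigma(m):=\partial_\sigma D(x;\sigma)|_{x=\Phi(\sigma,m)}$, and let superscripts $m$ and $y$ denote the corresponding blocks of rows. Differentiating $D(\Phi(\sigma,m);\sigma)=(m,0)$ shows that $\Phi$ is a local diffeomorphism exactly when $\xi^y_\sigma$ is invertible, that is, when the motion is transversal to the slice. Define the *reduced dynamics*
$$g_\sigma(m,u):=f^m(m,u)-\Gamma_\sigma(m)f^y(m,u),\qquad\Gamma_\sigma:=\xi^m_\sigma(\xi^y_\sigma)^{-1},\tag{6}$$
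and the *reduced inequality*
$$\min_{\sigma\in\mathcal P}\max_{u\in\mathcal U}d\beta(m;g_\sigma(m,u))\ge-\alpha(\beta(m)).\tag{7}$$
Near each $(\sigma,m)$, the map $\Phi$ has a local inverse $x\mapsto(\sigma(x),\pi(x))$. We call $\beta\circ\pi$ the *branch* through $(\sigma,m)$.

**Theorem 1 (Transport criterion).** Let Assumption 1 hold and let $\beta$ be a table.

(a) Inequality (7) holds at $m$ if and only if, for every $\sigma$, the branch through $(\sigma,m)$ satisfies (2) at $\Phi(\sigma,m)$. In particular, if $\Phi$ is injective, then $B$ is a CBF on $\widehat{\mathcal M}$ with rate $\alpha$ if and only if (7) holds on $\mathcal M$.

(b) Suppose that $\beta\ge-c$, with equality outside a compact set $\mathcal N\subset\mathcal M$, and that (7) holds wherever $\beta>-c$. Then $B$, extended by $-c$, is a CBF with rate $\alpha$, floor $-c$ and a compact safe set. Here $\Phi$ need not be injective.

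(c) If $b$ is a CBF with rate $\alpha$ near $\mathcal M$ and satisfies (5) with a radius independent of $\sigma$, then $\beta=b|_{\mathcal M}$ satisfies (7).

*Proof.* (a) Differentiate $(\pi(x),0)=D(x;\sigma(x))$ in the direction $f(x,u)$. By (3), this gives
$$(\dot m,0)=f(m,\tilde u)+\xi_\sigma(m)\dot\sigma,$$
where $f(m,\tilde u)$ ranges over $f(m,\mathcal U)$ as $u$ ranges over $\mathcal U$. Eliminating $\dot\sigma$ yields $\dot m=g_\sigma(m,\tilde u)$. Since $\pi$ is $C^1$ and $\beta$ is locally Lipschitz,
$$\max_u d(\beta\circ\pi)(x;f(x,u))=\max_u d\beta(m;g_\sigma(m,u)).\tag{8}$$
This proves the equivalence. If $\Phi$ is injective, $B$ coincides with its branches.

(b) The preimages of a state $x$ in $\mathcal P\times\mathcal N$ form a discrete compact set, hence a finite one. Surround them by open sets on which $\Phi$ is a diffeomorphism, with branches $\beta\circ\pi_i$. The image of the rest of $\mathcal P\times\mathcal N$ is compact and misses $x$. Hence, near $x$,
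$$B=\max\{-c,\beta\circ\pi_1,\dots,\beta\circ\pi_N\},$$
and $B$ is locally Lipschitz. If $B(x)>-c$, some branch touches $B$ from below at $x$. Its Dini derivatives are at most those of $B$, so (a) gives (2). The safe set is $\Phi(\mathcal P\times\{\beta\ge0\})$, which is compact.

(c) For $x'$ near $x=\Phi(\sigma,m)$, condition (5) gives
$$\beta(\pi(x'))=b(D(x';\sigma(x')))\ge b(D(x';\sigma)),$$
with equality at $x$. The right-hand side satisfies (2) at $x$ by (3). So does the branch, and (a) applies. ∎

Inequality (7) involves no values off the slice. It depends on the sweep only through the set $\{g_\sigma\mid\sigma\in\mathcal P\}$, so one table serves all regular sweeps whose reduced dynamics lie in this set.

### B. Case Study on the Kinematic Bicycle

**Example 1.** Written with the slip angle $\delta$ as an input, the bicycle model of [1] is
$$\dot p=v\,(\cos(\psi+\delta),\sin(\psi+\delta)),\qquad\dot\psi=\frac{2v}{l}\sin\delta,\tag{9}$$
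where $0\le v_{\min}\le v\le v_{\max}$ and $|\delta|\le\bar\delta<\pi/2$. Let $P(\sigma)$ be a smooth closed curve parameterized by arc length. Its normal is $\nu=(\cos\phi,\sin\phi)$, its tangent is $\nu^\perp=(-\sin\phi,\cos\phi)$, and its curvature is $\kappa=\phi'$. The rigid motions
$$D(x;\sigma)=(r,y,\theta):=(\langle\nu,p-P\rangle,\ \langle\nu^\perp,p-P\rangle,\ \psi-\phi)$$
are equivariances. On $\{y=0\}$ we have $\partial_\sigma(r,y,\theta)=(0,-1-\kappa r,-\kappa)$. Let $\mathcal M$ consist of all $m=(r,\theta)$ with $r$ in an open interval on which $1+\kappa r>0$ for every $\sigma$. Then Assumption 1 holds, and
$$g_\sigma=\Big(v\cos(\theta+\delta),\ \ \frac{2v}{l}\sin\delta-\frac{\kappa(\sigma)}{1+\kappa(\sigma)r}\,v\sin(\theta+\delta)\Big).$$
These are curvilinear dynamics of the kind used in [4]. Only the range of the curvature enters (7).

Example 3 of [1] sweeps a translation-invariant half-plane CBF around an ellipse in this way, and states that (5) holds. However, changing $\sigma$ also changes the relative heading, which has the following consequence.

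**Proposition 2.** In Example 1, let $b(r,y,\theta)=\beta(r,\theta)$ be a CBF near $\mathcal M$ that is negative somewhere on $\mathcal M$. Then (5) fails, for any radius, at every $\sigma$ with $\kappa(\sigma)\ne0$.

*Proof.* With $\sigma'=\sigma+t$, condition (5) would imply
$$\beta(r,\theta-\kappa t)\le\beta(r,\theta)+O(t^2)$$
at every $(r,\theta)$, for both signs of $t$. The Lipschitz function $\beta(r,\cdot)$ then has derivative zero wherever it is differentiable, so $\beta=\beta(r)$. Choose a point of differentiability with $\beta(r)<0$. By (2), some input must give $\beta'(r)v\cos(\theta+\delta)>0$ at $\theta=0$, and some input must do so at $\theta=\pi$. These requirements force opposite signs of $\beta'(r)$. ∎

Section V supplies a valid construction for this example.

## IV. Synthesis Beyond the Local Maximum Condition

We now construct a solution of (7) and compare it with arbitrary CBFs. Replacing $h$ by $\max\{h,-c\}$ does not change $\mathcal H$, so assume $h\ge-c$.

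**Assumption 2 (Compact constraint on the slice).** An $L$-Lipschitz function $\tilde h:\mathbb R^\ell\to[-c,\infty)$ is given that equals $-c$ outside a nonempty compact set $\mathcal N\subset\mathcal M$ and satisfies $\tilde h(m)\le h(\Phi(\sigma,m))$ on $\mathcal P\times\mathcal M$.

For a lane of constant width with non-overlapping slices, the last inequality can be taken as an equality. The constant $L$ may be chosen as large as desired.

Let $M$ and $\Lambda$ be a bound and a Lipschitz constant of $g_\sigma(\cdot,u)$ on $\mathcal N$, uniform in $\sigma$ and $u$. Then
$$G(m,\zeta):=\min_\sigma\max_u\langle\zeta,g_\sigma(m,u)\rangle$$
satisfies, for $m,m'\in\mathcal N$,
$$|G(m,\zeta)-G(m',\zeta')|\le\Lambda\|\zeta\|\,\|m-m'\|+M\|\zeta-\zeta'\|.\tag{10}$$
With $d_{\mathrm H}$ the Hausdorff distance, define the *spread* of the sweep as
$$S:=\max_{m\in\mathcal N}\ \max_{\sigma,\sigma'\in\mathcal P}d_{\mathrm H}\big(g_\sigma(m,\mathcal U),g_{\sigma'}(m,\mathcal U)\big).$$

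### A. Construction

The construction combines maxima of quadratics, as in max-plus methods [8], with successive deletion, as in the viability kernel algorithm [9]. Fix a rate $\alpha$ and a resolution $\eta>0$, and set
$$\rho:=8\sqrt\ell\,\eta^2,\qquad\tau:=(2+\Lambda)L\rho+\frac{(2M+\rho)\rho}{\eta},\qquad E:=4\tau+(1+\Lambda)L^2\eta.$$
Both $\tau$ and $E$ are $O(\eta)$ as $\eta\to0$.

**Step 1:** Form the *caps*
$$\chi(m)=s+\langle\zeta,m-a\rangle-\|m-a\|^2/\eta.$$
The anchor $a$ runs through an $\eta^2$-net of $\mathcal N$, the slope $\zeta$ through an $\eta$-net of $\{\|\zeta\|\le L\}$, and the height $s$ through $\eta^3\mathbb Z$.

**Step 2:** Let $\mathcal A$ be the finite family of caps satisfying
$$-c-\tau\le s\le\tilde h(a)-\tau,\qquad G(a,\zeta)\ge\tau-\alpha(s-\tau).\tag{11}$$
Write $\beta_{\mathcal A}$ for the pointwise maximum of $-c$ and the caps in $\mathcal A$.

**Step 3:** If some $\chi\in\mathcal A$ satisfies $\chi(m)=\beta_{\mathcal A}(m)$ at a point with $\|m-a\|_\infty\ge8\eta^2$, delete it from $\mathcal A$. Repeat until no such cap remains.

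**Step 4:** Let $\beta_\eta$ be the final $\beta_{\mathcal A}$. Let $B_\eta$ be its transport, extended by $-c$.

The dynamics enter through $M$, $\Lambda$ and finitely many values of $G$. Differences of caps are affine, so each test in Step 3 amounts to $2\ell$ convex quadratic programs. Angular coordinates are handled by lifting all data periodically to $\mathbb R^\ell$ and treating a cap and its periodic translates as one element. The proofs below then apply unchanged.

### B. Validity and Conservatism

Each deletion enlarges the regions in which other caps are maximal, so it may trigger further deletions. The next lemma limits this process. Its proof uses the sup-convolution from viscosity theory [10].

**Lemma 3.** Let Assumptions 1 and 2 hold. Let $\bar\beta:\mathbb R^\ell\to\mathbb R$ be $L$-Lipschitz with $-c\le\bar\beta\le\tilde h$, and suppose that
$$\min_\sigma\max_u d\bar\beta(m;g_\sigma(m,u))\ge E-\alpha(\bar\beta(m)-E)\tag{12}$$
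wherever $\bar\beta(m)>-c$. Then $\beta_\eta\ge\bar\beta-E$.

*Proof.* We construct a family of caps that passes Step 2 and survives Step 3. Put $w_0:=2\tau+L^2\eta/2$, so that $2w_0\le E$, and define
$$w(m):=\max_{m'}\Big\{\bar\beta(m')-\frac{\|m-m'\|^2}{2\eta}\Big\}-w_0.$$
Since $Lt-t^2/(2\eta)\le L^2\eta/2$ for all $t$,
$$\bar\beta-w_0\le w\le\bar\beta-2\tau.\tag{13}$$

*Choice of the caps.* Fix $m$ with $w(m)>-c$, let $m'$ be a maximizer, and set $\zeta':=(m'-m)/\eta$. Both $\bar\beta(m)$ and $\bar\beta(m')$ exceed $-c$, so $m,m'\in\mathcal N$. Maximality gives $d\bar\beta(m';v)\le\langle\zeta',v\rangle$ for every $v$. Taking $v=-\zeta'$ shows $\|\zeta'\|\le L$, and (12) gives
$$G(m',\zeta')\ge E-\alpha(\bar\beta(m')-E).\tag{14}$$
Using $m'$ as a competitor at any other point $\hat m$ yields
$$w(\hat m)\ge w(m)+\langle\zeta',\hat m-m\rangle-\frac{\|\hat m-m\|^2}{2\eta}.\tag{15}$$
Choose an anchor with $\|a-m\|\le\eta^2$ and a slope with $\|\zeta-\zeta'\|\le\eta$. Choose the height so that the resulting cap $\chi_m$ satisfies
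$$w(m)\le\chi_m(m)<w(m)+\eta^3.$$
Let $\mathcal A_0:=\{\chi_m\mid w(m)>-c\}$. By construction, $\beta_{\mathcal A_0}\ge w$ everywhere.

*The caps pass Step 2.* We have
$$|s-w(m)|\le L\eta^2+2\eta^3\le\tau-L\eta^2.$$
Thus $s\ge-c-\tau$, and (13) gives $s\le\tilde h(m)-\tau-L\eta^2\le\tilde h(a)-\tau$. Moreover,
$$s-\tau\ge w(m)-2\tau\ge\bar\beta(m')-2w_0\ge\bar\beta(m')-E.$$
Since $\|a-m'\|\le\eta^2+L\eta$, relations (10) and (14) imply
$$G(a,\zeta)\ge E-\alpha(s-\tau)-\Lambda L^2\eta-(\Lambda L\eta^2+M\eta).$$
The last parenthesis is at most $\tau$, so the right-hand side is at least $\tau-\alpha(s-\tau)$. Hence (11) holds.

*The caps survive Step 3.* We have $\|\nabla\chi_m(m)-\zeta'\|\le3\eta$. Expand $\chi_m$ at $m$ and subtract (15). Writing $\|\hat m-m\|=t\eta^2$, we obtain
$$\chi_m(\hat m)-w(\hat m)<\eta^3\,(1+3t-t^2/2).$$
If $\|\hat m-a\|_\infty\ge8\eta^2$, then $t\ge7$ and the right-hand side is negative. At such points $\chi_m<w\le\beta_{\mathcal A_0}$. Therefore no element of $\mathcal A_0$ can be deleted while $\mathcal A\supseteq\mathcal A_0$. By induction the final family contains $\mathcal A_0$, and $\beta_\eta\ge w\ge\bar\beta-E$. ∎

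As in input-to-state safety [11], an offset $\Delta$ in the value of a CBF compensates for an error in its derivative. The error that can be compensated here is
$$\mu(\Delta):=\min_{-c\le t\le\max\tilde h}\{\alpha(t-E)-\alpha(t-\Delta)\}-E.\tag{16}$$

**Theorem 4 (Synthesis on the slice).** Let Assumptions 1 and 2 hold. For every rate $\alpha$ and every $\eta>0$, Steps 1–4 terminate, and the following statements hold.

(a) $B_\eta$ is a CBF with rate $\alpha$ and floor $-c$. It satisfies $B_\eta\le h$, and its safe set is a compact, possibly empty, subset of $\mathcal H$.

(b) Let $\mu(\Delta)\ge0$. Then $\beta_\eta\ge\beta$ for every $L$-Lipschitz table with $-c-\Delta\le\beta\le\tilde h-\Delta$ that satisfies (7) wherever $\beta>-c-\Delta$.

(c) Let $\mu(\Delta)\ge LS$. Let $V$ be any CBF with rate $\alpha$ and floor $-c-\Delta$ such that each function $V(\Phi(\sigma,\cdot))$ is $L$-Lipschitz and at most $\tilde h-\Delta$. Then $B_\eta\ge V$ on $\widehat{\mathcal M}$.

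For $\alpha(t)=\lambda t$, the condition in (c) is
$$\Delta\ge\frac{LS}{\lambda}+\Big(1+\frac1\lambda\Big)E=\frac{LS}{\lambda}+O(\eta).\tag{17}$$

*Proof.* Termination follows because $\mathcal A$ is finite.

(a) Suppose $\beta_\eta(m)=\chi(m)>-c$ for a remaining cap $\chi$. By Step 3, $\|m-a\|\le\rho$. Together with (11), this gives
$$s-\tau\le\chi(m)\le s+L\rho\le\tilde h(a)-L\rho\le\tilde h(m).$$
In particular, $\beta_\eta\le\tilde h$ everywhere, and $m\in\mathcal N$. By (10) and (11),
$$G(m,\nabla\chi(m))\ge G(a,\zeta)-\Lambda L\rho-\frac{2M\rho}{\eta}\ge-\alpha(s-\tau)\ge-\alpha(\beta_\eta(m)).$$
Since $\chi$ touches $\beta_\eta$ from below, $d\beta_\eta(m;v)\ge\langle\nabla\chi(m),v\rangle$ for all $v$. Thus (7) holds at $m$, and Theorem 1(b) applies. Assumption 2 gives $B_\eta\le h$.

(b) Extend $\bar\beta:=\beta+\Delta$ by $-c$. It equals $-c$ off $\mathcal N$, so it is locally, and hence globally, $L$-Lipschitz on $\mathbb R^\ell$. Inequality (7) and $\mu(\Delta)\ge0$ imply (12). Also, $\mu(\Delta)\ge0$ forces $\Delta>E$. Lemma 3 gives $\beta_\eta\ge\beta+\Delta-E\ge\beta$.

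(c) Define the $L$-Lipschitz table
$$\bar V(m):=\max_{\sigma\in\mathcal P}V(\Phi(\sigma,m)).$$
Suppose $\bar V(m)>-c-\Delta$, and let $\sigma^*$ attain the maximum. The branch $\bar V\circ\pi$ through $(\sigma^*,m)$ is at least $V$, with equality at $\Phi(\sigma^*,m)$. By (2) and (8),
$$\max_u d\bar V(m;g_{\sigma^*}(m,u))\ge-\alpha(\bar V(m)).$$
For any other $\sigma$, the set $g_\sigma(m,\mathcal U)$ contains a vector within distance $S$ of the maximizing one. Hence
$$\min_\sigma\max_u d\bar V(m;g_\sigma(m,u))\ge-\alpha(\bar V(m))-LS.$$
As $\mu(\Delta)\ge LS$, the function $\bar\beta:=\bar V+\Delta$, extended as in (b), satisfies (12). Lemma 3 yields $\beta_\eta\ge\bar V$. Therefore $B_\eta(\Phi(\sigma,m))\ge\bar V(m)\ge V(\Phi(\sigma,m))$ for all $(\sigma,m)$. ∎

*Remark 1.* For any rate and any $\Delta>0$, uniform continuity gives $\mu(\Delta)>0$ once $\eta$ is small. Part (b) thus says that, up to an arbitrarily small margin, the construction is at least as good as every valid $L$-Lipschitz table below $\tilde h$. By Theorem 1(c), this includes the tables obtained from (5) with a uniform radius.

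*Remark 2.* If $D$ is the action of a compact Lie group $\mathcal P$, the columns of $\xi_\sigma(m)$ span the tangent space of the orbit through $m$. This space is the graph of $\Gamma_\sigma(m)$, so $\Gamma_\sigma$ is independent of $\sigma$ and $S=0$. Any positive margin then suffices in (c) for small $\eta$. This is a counterpart of [1, Thm. 3] for CBFs of any origin, and (17) quantifies the effect of broken symmetry. In Example 1, with $\kappa\ge0$ and $r\ge0$, we have $S\le v_{\max}(\kappa_{\max}-\kappa_{\min})$, regardless of the length of the curve.

### C. Sharpness of the Margin

No synthesis of the form (4) on a prescribed sweep can improve the leading constant in (17).

**Proposition 5.** For every $\Delta\in(0,1)$, there is an instance of Assumptions 1 and 2 with $L=S=\lambda=1$ and the following properties. Some $V$ as in Theorem 4(c) has a nonempty safe set. However, no table with $-c\le\beta\le\tilde h$ is transported to a CBF with floor $-c$ and a nonempty safe set, whatever the rate.

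*Proof.* Set $c:=(1-\Delta)/3$. On $\mathbb R\times\mathbb R/\mathbb Z$, consider
$$\dot x_1=u,\qquad\dot x_2=1,\qquad|u|\le1-2c.$$
Choose a smooth $1$-periodic function $\vartheta$ whose derivative has range $[-c,1-c]$. Replacing it by $\vartheta(N\sigma)/N$ for a large integer $N$ ensures $|\vartheta|\le c$. Take
$$D(x;\sigma)=(x_1-\vartheta(\sigma),\,x_2-\sigma),\qquad\mathcal M=\{x_2=0\}.$$
Then $\Phi$ is bijective, $g_\sigma=u-\vartheta'(\sigma)$, and $S=1$. Define
$$\tilde h(m):=\max\{1+\Delta+c-|m|,-c\},\qquad V(x):=\max\{1-|x_1|,-c-\Delta\},$$
and $h:=\tilde h\circ\pi$. Since $|m|\le|x_1|+c$, we have $V\le h-\Delta$. Where $V$ is above its floor and $x_1\ne0$, it can be increased at rate $1-2c=c+\Delta>-V$. At $x_1=0$, the input $u=0$ satisfies (2). Thus $V$ has the stated properties.

A table with $-c\le\beta\le\tilde h$ equals $-c$ for very negative $m$. If it reaches $0$, there is a point with $-c<\beta<0$ and $\beta'>0$. Choose $\sigma$ with $\vartheta'(\sigma)=1-c$, so that $g_\sigma\le-c$ for every input. At that point the left-hand side of (7) is negative and its right-hand side is positive. By Theorem 1(a), the transport is not a CBF. ∎

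## V. Leveraging Equivariances for Arbitrary Convex Obstacles

For many vehicles, the curvature of a convex obstacle only helps. We use this to transport a half-space CBF without decreasing any of its values and without a bound on the curvature.

### A. Vehicles with a Heading

Let $x=(p,q,z)$, with position $p\in\mathbb R^d$, $d\ge2$. The vector $q$ is a velocity in $\mathbb R^d$ or a heading on the unit sphere, and $z$ collects any further scalar states. An isometry $p\mapsto Qp+p_0$ acts by $x\mapsto(Qp+p_0,Qq,z)$.

**Assumption 3.** All isometries, including reflections, are equivariances. A CBF $b(x)=\beta(p_1,q,z)$ with rate $\alpha$ and floor $-c$ is given, and
$$\beta(r,q,z)\le\max\{r-r_0,-c\}$$
for a clearance $r_0>c$. One of the following holds:

- **A3.1** For every state and input, $\dot p$ is a nonnegative multiple of $q$.
- **A3.2** The system is (9) with $q=(\cos\psi,\sin\psi)$, and for each $r$ the function $\beta(r,\cdot)$ is constant on $\{\angle(q,e_1)\le\bar\delta\}$.

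Case A3.1 includes the double integrator with a Euclidean input bound, the forward-moving unicycle with a symmetric turn-rate bound, and curvature-bounded vehicles in any dimension.

The constancy in A3.2 holds for the function $H_T$ of [1] when its constraint function is $p_1-r_0$ and its terminal set is a parallel half-plane. Indeed, from each such heading, the inputs $v=v_{\max}$ and $\delta=-\psi$ remain admissible. They give $p_1(t)=p_1(0)+v_{\max}t$, which is maximal at all times.

Define the enlarged table
$$\Psi(r,\theta,\varrho,z):=\max\{\beta(r',\varrho e,z)\mid r'\le r,\ \|e\|=1,\ \angle(e,e_1)\ge\theta\}.\tag{18}$$
It is nondecreasing in $r$ and nonincreasing in $\theta$, and it does not depend on any obstacle. For a nonempty closed convex set $\mathcal O$ and $p\notin\mathcal O$, let $r(p)$ be the distance to $\mathcal O$ and let $\nu(p):=\nabla r(p)$.

**Theorem 6 (One table for all convex obstacles).** Let Assumption 3 hold. For every nonempty closed convex $\mathcal O\subset\mathbb R^d$, the function
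$$B(x):=\Psi\big(r(p),\angle(q,\nu(p)),\|q\|,z\big),$$
extended by $-c$ for $p\in\mathcal O$, is a CBF with rate $\alpha$ and floor $-c$. For $p\notin\mathcal O$ and every orthogonal $Q$ with $Qe_1=\nu(p)$,
$$\beta(r(p),Q^Tq,z)\le B(x)\le\max\{r(p)-r_0,-c\}.\tag{19}$$

The left-hand side of (19) is the value assigned by sweeping $\beta$ along the normals of $\mathcal O$, as proposed in [1].

*Proof.* The bounds (19) follow from (18).

*Lipschitz continuity.* Only $r'\in[0,r]$ matters in (18), because $\beta=-c$ for $r'\le r_0-c$. A pair $(r',e)$ feasible for $(r,\theta)$ becomes feasible for $(\hat r,\hat\theta)$ after moving $r'$ by at most $|r-\hat r|$ and rotating $e$ by at most $|\theta-\hat\theta|$. Hence $\Psi$ is locally Lipschitz, and its Lipschitz constant in $\theta$ is locally $O(\varrho)$. The map $\nu$ is locally Lipschitz outside $\mathcal O$, and
$$\min\{\|q\|,\|\hat q\|\}\,\angle(q,\hat q)\le\tfrac\pi2\|q-\hat q\|.$$
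Thus $B$ is locally Lipschitz for $p\notin\mathcal O$, including at $q=0$. It is constant for $p$ near $\mathcal O$.

*A comparison state.* Fix $x$ with $B(x)>-c$, and abbreviate $r=r(p)$, $\nu=\nu(p)$ and $\theta=\angle(q,\nu)$. Let $(r',e)$ attain (18), and put
$$q':=\|q\|e,\qquad x':=(r'e_1,q',z),\qquad\theta':=\angle(e,e_1)\ge\theta.$$
Then $b(x')=B(x)$, so some $u'$ satisfies $db(x';f(x',u'))\ge-\alpha(B(x))$. Let $x'_t$ be a smooth curve from $x'$ with initial velocity $f(x',u')$ and with position affine in $t$. Denote its first position coordinate by $r'_t$, and put $\theta'_t:=\angle(q'_t,e_1)$. By (18),
$$b(x'_t)\le\Psi(r'_t,\theta'_t,\|q'_t\|,z'_t).$$
It suffices to find a curve $x_t$ from $x$, with initial velocity in $f(x,\mathcal U)$, such that
$$B(x_t)\ge b(x'_t)-o(t).\tag{20}$$
Write $r_t,\nu_t,\theta_t$ for the distance, normal and angle along $x_t$. Convexity of the distance function gives
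$$r_t\ge r+\langle\nu,p_t-p\rangle,\qquad\langle\nu_t-\nu,p_t-p\rangle\ge0.\tag{21}$$

*Case A3.1.* First let $q\ne0$. Choose an orthogonal $Q$ with $Qq'=q$. If $\theta'=\theta$, choose it so that also $Qe_1=\nu$, which is possible because reflections are allowed. Let $x_t$ be the image of $x'_t$ under the isometry with linear part $Q$ that maps $x'$ to $x$. Its initial velocity is admissible by (3), and $\|q_t\|=\|q'_t\|$, $z_t=z'_t$.

We have $p_t=p+t\omega q$ for some $\omega\ge0$. By (21),
$$r_t\ge r+t\omega\|q\|\cos\theta\ge r'+t\omega\|q\|\cos\theta'=r'_t.$$
By the monotonicity and Lipschitz continuity of $\Psi$, it remains to show $\theta_t\le\theta'_t+o(t)$. For $\theta'>\theta$ this follows from continuity. For $\theta'=\theta$ we have $\theta'_t=\angle(q_t,\nu)$, and there are two possibilities.

- If $\omega=0$ or $\theta\in\{0,\pi\}$, then $p_t$ stays on the same normal ray for small $t$. Hence $\nu_t=\nu$ and $\theta_t=\theta'_t$.
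- Otherwise, (21) gives $\angle(q,\nu_t)\le\angle(q,\nu)$. The angle is smooth near $(q,\nu)$, and both $q_t-q$ and $\nu_t-\nu$ are $O(t)$. Therefore
$$\theta_t-\theta'_t=\angle(q,\nu_t)-\angle(q,\nu)+O(t^2)\le O(t^2).$$

If $q=0$, use any $Q$ with $Qe_1=\nu$. Both positions are then constant and $\theta_t=\theta'_t$. Thus (20) holds in every case.

*Case A3.2.* After reflecting the state and the obstacle if necessary, the signed angle from $\nu$ to $q$ is $\theta\in[0,\pi]$. If $u'=(v,\delta')$, choose
$$u:=(v,-\min\{\theta,\bar\delta\}),$$
and let $x_t:=x+tf(x,u)$ in the coordinates $(p,\psi)$. The direction of motion makes the signed angle $\max\{\theta-\bar\delta,0\}$ with $\nu$. The direction of motion at $x'$ makes an angle of at least $\max\{\theta'-\bar\delta,0\}$ with $e_1$. Thus (21) again gives $r_t\ge r'_t$.

If $\theta\le\bar\delta$, then $\nu_t=\nu$ and $\theta_t\in[0,\bar\delta]$ for small $t$. By A3.2, $\Psi$ takes its largest value in $\theta$ throughout this interval, and (20) follows.

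If $\theta>\bar\delta$, let $\phi_t=O(t)$ be the signed angle from $\nu$ to $\nu_t$. For $v=0$ it vanishes. For $v>0$, relation (21) gives
$$\cos(\theta-\bar\delta-\phi_t)\ge\cos(\theta-\bar\delta).$$
Since $\theta-\bar\delta\in(0,\pi)$, this implies $\phi_t\ge0$ for small $t$. Consequently,
$$\theta_t=\theta-\phi_t-t\,\frac{2v}{l}\sin\bar\delta\ \le\ \theta'-t\,\frac{2v}{l}\sin\bar\delta\ \le\ \theta'_t+o(t).$$
This proves (20) and hence (2). ∎

*Remark 3.* Suppose that $\beta$ depends on $q$ only through $\|q\|$ and $\angle(q,e_1)$, and already has the monotonicity of $\Psi$. Then the lower bound in (19) is an equality, and the formula of [1] is valid as it stands. For the bicycle around a curved obstacle, this is so even though (5) fails.

### B. Higher-Order Dynamics

The restriction on the dynamics in Assumption 3 cannot simply be omitted. Consider the planar triple integrator $\dddot p=u$, $\|u\|\le1$, for which all isometries are equivariances. Its tables are functions of $m=(r,v_1,v_2,a_1,a_2)$, where the indices $1$ and $2$ denote the normal and tangential components of velocity and acceleration.

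**Proposition 7.** Let $r_0>c>0$. The planar triple integrator has a half-plane CBF with floor $-c$ and table $\beta\le\max\{r-r_0,-c\}$ with the following property. No table $\hat\beta$ with $\beta\le\hat\beta\le\max\{r-r_0,-c\}$, swept along the normals, gives a CBF with floor $-c$ for both the half-plane and the unit disc.

*Proof.* For $\gamma\ge0$, set
$$\beta_\gamma(m):=\min_{t\ge0}\Big\{r-r_0+(v_1-\gamma)t+\frac{a_1t^2}{2}+\frac{t^3}{6}\Big\}.$$
This function is finite and concave, hence locally Lipschitz, and it is at most $r-r_0$. For the half-plane, the input $u=e_1$ increases it at rate at least $\gamma$. For $\gamma>0$, the function $\max\{\beta_\gamma,-c\}$ is therefore a CBF with rate $\alpha(t)=\gamma t/c$.

Let $\hat\beta\le\max\{r-r_0,-c\}$ give CBFs for both obstacles. Both safe sets are control invariant by Section II-A. From a state with $\beta_0<0$, every trajectory violates the half-plane constraint. Hence
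$$\{\hat\beta\ge0\}\subseteq\{\beta_0\ge0\}.\tag{22}$$
Around the disc, the frame turns at rate $v_2/(1+r)$, so
$$\dot r=v_1,\qquad\dot v_1=a_1+\frac{v_2^2}{1+r},\qquad\dot a_1=u_1+\frac{v_2a_2}{1+r}.$$
At $\bar m=(r_0+\tfrac13,-\tfrac12,1,0,-4)$, the minimum defining $\beta_0$ equals $0$ and has the unique nondegenerate minimizer $t=1$. Thus $\beta_0$ is $C^1$ near $\bar m$, and at $\bar m$ every input gives
$$\dot\beta_0=\dot r+\dot v_1+\tfrac12\dot a_1=\frac{u_1-1}{2}-\frac1{1+r}\le-\frac1{1+r}.$$
By continuity and local boundedness of the dynamics, every trajectory that starts sufficiently near $\bar m$ enters $\{\beta_0<0\}$. Fix such a starting point $m^*$ by slightly increasing $r$, so that $\beta_0(m^*)>0$. Invariance and (22) force $\hat\beta(m^*)<0$. The point $m^*$ does not depend on $\hat\beta$, and $\beta_\gamma(m^*)>0$ for small $\gamma>0$. Then $\beta=\max\{\beta_\gamma,-c\}$ has the required property. ∎

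## VI. Conclusion

For regular sweeps and compact constraints, equivariance-based synthesis needs neither a given CBF nor a local maximum condition. A finite procedure on one slice returns a Lipschitz CBF. Against $L$-Lipschitz CBFs of the same linear rate, its loss is at most a margin $LS/\lambda+O(\eta)$, and the leading constant is optimal. Under Assumption 3, a single enlarged half-space table covers all convex obstacles, which is not possible in general for the triple integrator. We have not studied the numerical efficiency of the procedure.
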